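# Near-Optimal Estimation of Wasserstein Medians on Compact Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein median of a population of probability measures minimizes the expected unsquared 2-Wasserstein distance. We study its estimation from $N$ independent measures supported in a convex compact subset of $\mathbb R^d$ of diameter at most one. With no assumption of smoothness, absolute continuity or uniqueness, we construct an estimator that, with high probability, lies within $N^{-2}$ of an exact median of a population at total variation distance $O(\sqrt{d/N}\log^3N)$ from the true one. Its excess risk is therefore $N^{-1/2}$ up to logarithms in every fixed dimension, and this exponent is optimal. If the objective grows quadratically, the same rate holds in Wasserstein distance. For populations with three quarters of their mass in a Wasserstein ball of known radius $r$, and measures on a ball of fixed dimension $d\ge3$, the minimax excess risk is $r\min\{1,\sqrt{\log(e/r)/N}\}$ up to powers of $\log N$. The estimator selects among many randomly thinned runs of a regularized Weiszfeld iteration. It does not run in polynomial time.

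**Keywords:** Optimal transport, Wasserstein median, Weiszfeld algorithm, Minimax rate, Robust aggregation

## 1 Introduction

When the observations in a study are probability measures, their Wasserstein barycenter (Agueh and Carlier, 2011) plays the role of the mean and shares its sensitivity to outliers. The Wasserstein median is the robust counterpart. For measures drawn from a population $P$, it minimizes
$$
\mathcal M_P(\mu)=\int W_2(\mu,\nu)\,dP(\nu).
$$
You, Shung and Giuffrè (2025) proved existence and consistency. You, Giuffrè and Shung (2026) gave a fast Weiszfeld solver for finitely many inputs. They noted that their stability result covers objective values but not minimizers, and they called for mini-batch methods and finite-sample error bounds. One question underlies these requests: how well do $N$ random inputs determine the population median?

For real-valued data, the sample median is an exact median of a distribution within total variation $O_{\mathbb P}(N^{-1/2})$ of the population. Three obstacles stand in the way of an analogue for measures. The metric entropy of the parameter space at scale $t$ is at least of order $t^{-d}$. The objective is not convex under mixtures, nor along geodesics when $d\ge2$. Finally, the Weiszfeld weights $1/W_2(\mu,\nu)$ are unbounded.

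We show that an analogue holds nevertheless. For every population of measures on a convex compact set of diameter at most one, our estimator satisfies, with probability at least $1-1/N$,
$$
\mathcal M_P(\hat\mu)\le \mathcal M_P(\mu)+C\sqrt{d/N}\,\log^3N\cdot W_2(\hat\mu,\mu)+N^{-2}
\qquad\text{for all }\mu .
$$
The error term shrinks with the distance to the competitor. One estimator therefore gives an excess-risk bound, a distance bound under any polynomial growth condition, and robustness to contamination. We also prove lower bounds that match the excess-risk bound up to powers of $\log N$ in fixed dimension.

The closest general results, due to Schötz (2019) and Ahidar-Coutrix et al. (2020), combine growth with metric entropy, so here their exponents deteriorate with $d$. Parametric rates for Wasserstein *barycenters* were obtained by Le Gouic et al. (2023), and under corruption by Bartl et al. (2025), when all transport potentials are $\alpha$-strongly convex and $\beta$-smooth with $\beta-\alpha<1$. Under milder conditions, Carlier et al. (2024) obtain $N^{-1/30}$ in distance. Stochastic approximation of fixed-support barycenters (Dvinskikh, 2022) relies on convexity. Other sharp results concern Euclidean medians (Carmel et al., 2026) or power means under upper curvature bounds (Schötz, 2026). Bonnet-Weill et al. (2026) give a scheme whose cluster points are critical for the $W_2$-median objective. We know of no earlier rate for general $W_2$-medians whose exponent is independent of $d$.

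Several ingredients are borrowed. A single run is analyzed as a follow-the-regularized-leader method (Shalev-Shwartz, 2012), with a multiscale entropy in the spirit of Bubeck et al. (2018). Producing candidates by giving a learner many advice sequences goes back to Ben-David et al. (2009); see also Hopkins et al. (2022). The outer loop combines the principle of Ekeland (1974) with recursive regularization (Allen-Zhu, 2018). The lower bound uses finely subdivided paths in $\mathbb R^3$, as in Andoni et al. (2018). The two main new steps are a stability inequality for the unsquared distance and a change of measure showing that a thinned run is globally near-optimal with controlled probability.

Section 2 fixes notation, and Section 3 formulates a finite-dimensional local problem. Section 4 describes the estimator, and Section 5 states its guarantees and the lower bounds. Section 6 discusses cost and limitations. All proofs are in the appendix.

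## 2 Preliminaries

### 2.1 The 2-Wasserstein distance

Throughout, $K\subset\mathbb R^d$ is convex and compact with diameter at most one, and $W=W_2$. The space $(\mathcal P(K),W)$ is compact, and $B(\mu,r)$ denotes a closed ball in it. Kantorovich duality (Villani, 2009) states that
$$
W^2(\mu,\nu)=\max\Big\{\int\phi\,d\mu+\int\psi\,d\nu:\ \phi(z)+\psi(y)\le\|z-y\|^2\Big\},
$$
with the maximum taken over continuous functions on $K$. In particular, $W^2(\cdot,\nu)$ is convex under mixtures. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Estimators may be randomized, and ties are broken measurably.

### 2.2 Population medians

A population is a Borel probability measure $P$ on $\mathcal P(K)$. We write $\mathcal M_P^\star$ for the minimum of $\mathcal M_P$ and $\operatorname{Med}(P)$ for the set of minimizers. The excess risk of $\mu$ is $\mathcal M_P(\mu)-\mathcal M_P^\star$. The function $\mathcal M_P$ is 1-Lipschitz.

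For $r\in(0,1]$, let $\mathcal Q(r)$ be the class of populations with $P(B(\mu_c,r))\ge3/4$ for some $\mu_c\in\mathcal P(K)$. Thus $r$ is a robust measure of spread, and $\mathcal Q(1)$ contains every population. With $D=W(\mu,\mu_c)$, the triangle inequality gives
$$
\mathcal M_P(\mu)-\mathcal M_P(\mu_c)\ge\tfrac34(D-2r)-\tfrac14D=\tfrac12(D-3r). \tag{1}
$$
Hence all medians lie in $B(\mu_c,3r)$.

## 3 The anchored formulation

Fix a finite set $S\subset K$, a probability measure $\alpha$ on $S$ called the anchor, and a scale $\rho\in(0,1]$. Let $\Theta$ be the compact convex set of Markov kernels from $\operatorname{supp}\alpha$ to $S$ such that
$$
\sum_{x,z}\alpha(x)\theta(z|x)\|z-x\|^2\le9\rho^2 .
$$
A kernel defines the candidate $\mu_\theta=\sum_x\alpha(x)\theta(\cdot|x)$. We rescale the distance and floor it, setting
$$
\ell(\theta,\nu)=\max\{2W(\mu_\theta,\nu)/\rho,\ 1\}.
$$

Let $I\ge0$ be the least integer with $2^I\rho\ge1$. Put $S_{-1}(x)=\emptyset$ and $S_i(x)=\{z\in S:\|z-x\|\le2^i\rho\}$ for $0\le i\le I$. Let $\mathcal C_i(x)$ be the partition of $S$ in which $S_{i-1}(x)$ is one cell and all other cells are singletons. Define
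$$
H(\theta)=\sum_x\alpha(x)\sum_{i=0}^I4^i\sum_{E\in\mathcal C_i(x)}\theta(E|x)\log\frac1{\theta(E|x)},
\qquad \Phi=C_0\big(\max_\Theta H-H\big).
$$
Proposition 1 supplies the constant $C_0$ and an integer upper bound $L$ for $\Phi$.

## 4 A randomly thinned Weiszfeld estimator

A *level-$j$ run* uses $T=4^jL$ observations $\nu_1,\dots,\nu_T$ and independent fair bits $b_1,\dots,b_T\in\{0,1\}$. It computes
$$
\theta^{(t)}\in\operatorname*{arg\,min}_{\theta\in\Theta}\Big\{\Phi(\theta)+2^{-j}\sum_{s<t}b_s\frac{\ell(\theta,\nu_s)^2}{\ell(\theta^{(s)},\nu_s)}\Big\} \tag{2}
$$
and returns $\theta^{(U)}$, where $U$ is uniform on $\{1,\dots,T\}$. Each step is a convex regularized barycenter problem with inverse-distance weights, from which a random half of the inputs has been dropped.

The estimator has three layers. The constant $C_1$ and the function $\gamma$ come from Lemma 2 and Proposition 4.

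**Algorithm 1 (anchored estimator).** *Input:* an anchored problem, $n$ observations and a failure level $\delta$.

1. Set $k=\lceil4\log(2n/\delta)\rceil$, and let $J$ be the largest integer with $4^JL\le n/(2k)$. Let $\mathcal L_0$ contain only the identity kernel. If $J<1$, return that kernel.
2. Take $k$ disjoint blocks of $4^JL$ observations. For each block and each $1\le j\le J$, perform $\lceil\exp(C_12^jL)\rceil$ level-$j$ runs on the first $4^jL$ observations of the block, with fresh bits and fresh $U$. Collect the level-$j$ outputs in $\mathcal L_j$.
3. Let $\hat{\mathbb E}$ denote the average over the remaining observations, and put $\kappa_j=2^j\sqrt{L/n}/24$. Choose $(\theta_0,\dots,\theta_J)\in\prod_j\mathcal L_j$ minimizing
$$
\sum_{j=1}^J\hat{\mathbb E}[X_j+\kappa_jX_j^2],\qquad X_j=\ell(\theta_j,\cdot)-\ell(\theta_{j-1},\cdot),
$$
and return $\theta_J$.

**Algorithm 2 (local estimator).** *Input:* a center $\bar\mu$, a radius $R\in(0,1]$, $n\ge12$ observations and $\delta$.

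1. Form three disjoint samples of size $\lfloor n/3\rfloor$.
2. Let $\zeta$ range over $\bar\mu$ and the members of the first sample in $B(\bar\mu,2R)$. Let $\rho$ range over $2^{-i}R$ for integers $0\le i\le\log_2n$.
3. For each pair, take a $(\rho/n)$-net $S$ of $K$ with $|S|\le(3n/\rho)^d$, and obtain $\alpha$ by rounding $\zeta$ to $S$. Run Algorithm 1 on the second sample with failure level $\delta/3$.
4. Among the resulting measures $\mu_\theta$, return one with the least average distance to the third sample.

**Algorithm 3 (recentering).** *Input:* $r\in(0,1]$, $N$ observations and $\delta$.

1. Set $k=\lceil\log_2(8N^2)\rceil$ and form $k+1$ blocks of size $n=\lfloor N/(k+1)\rfloor$. If $n<12$, return any measure. Put
$$
R_j=2^{-j}\min\{6r,1\},\quad \delta'=\frac\delta{k+1},\quad \gamma=\gamma(n,R_k,\delta'),\quad \epsilon_j=4j\gamma .
$$
2. Choose $\mu_0$ in the first block so that $B(\mu_0,2r)$ contains more than half of that block. If this is impossible, choose it arbitrarily.
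3. For $j=0,\dots,k-1$, take a fresh block and replace each observation independently by $\mu_j$ with probability $\epsilon_j/(1+\epsilon_j)$. Run Algorithm 2 with center $\mu_j$, radius $R_j$ and failure level $\delta'$ to obtain $\mu_{j+1}$.
4. Return $\hat\mu=\mu_k$.

## 5 Statistical analysis

### 5.1 Stability of the unsquared distance

The Wasserstein distance is only $1/2$-Hölder in the masses of the atoms. The first result shows that, after flooring, it is Lipschitz in the geometry of the multiscale entropy.

**Proposition 1 (Entropy stability).** *For a suitable universal $C_0$, the function $\Phi$ is continuous and convex, with values in $[0,L]$ for an integer $1\le L\le C\log(e|S|/\rho)$. For every $\nu\in\mathcal P(K)$, the function $\ell(\cdot,\nu)^2$ is convex. For all $\theta,\theta'\in\Theta$, we have $|\ell(\theta,\nu)-\ell(\theta',\nu)|\le12$ and*
$$
|\ell(\theta,\nu)-\ell(\theta',\nu)|^2\le\Phi(\theta)+\Phi(\theta')-2\Phi\big(\tfrac{\theta+\theta'}2\big). \tag{3}
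$$

### 5.2 Global near-optimality by thinning

Let the observations be independent with law $Q$, and let $\theta^\star$ minimize $\mathbb E_Q\ell(\theta,\nu)$ over $\Theta$. Put
$$
\mathcal E(\theta)=\mathbb E_Q[\ell(\theta,\nu)-\ell(\theta^\star,\nu)],\qquad
\mathcal V(\theta)=\mathbb E_Q[(\ell(\theta,\nu)-\ell(\theta^\star,\nu))^2].
$$
Call $\theta$ *$j$-good* if $\mathcal E(\theta)+\mathcal V(\theta)\le C_12^{-j}$. Since $\mathcal E$ is not convex, a typical run need not be good. However, a suitable bias of the bits corrects the Weiszfeld weights, and the relative entropy of that bias can be controlled.

**Lemma 2 (Success probability of a run).** *There is a universal $C_1\ge156$ such that, with probability at least $1/2$ over the observations, a level-$j$ run returns a $j$-good kernel with conditional probability at least $\exp(-C_12^jL)$.*

The squared accuracy at level $j$ is of order $2^{-j}$, and the logarithm of the number of runs needed is of order $2^jL$. Their product does not depend on $j$, so chaining gives a parametric rate.

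**Proposition 3 (Anchored excess risk).** *For $n\ge2$ and $\delta\in(0,1/2]$, the output $\hat\theta$ of Algorithm 1 satisfies $\mathcal E(\hat\theta)\le C\sqrt{L/n}\,\log(n/\delta)$ with probability at least $1-\delta$.*

Anchoring at the observation nearest to a median makes the effect of the floor negligible.

**Proposition 4 (Local excess risk).** *Let $n\ge12$, $\delta\in(0,1/2]$ and $R\in(0,1]$, and suppose that $Q$ has a median in $B(\bar\mu,R)$. With probability at least $1-\delta$, the output $\tilde\mu$ of Algorithm 2 satisfies*
$$
\mathcal M_Q(\tilde\mu)-\mathcal M_Q^\star\le\gamma(n,R,\delta)R,\qquad
\gamma(n,R,\delta)=C\sqrt{\frac{d\log(n/R)}n}\,\log\frac n\delta .
$$

### 5.3 The main guarantee

**Theorem 5 (Estimation of Wasserstein medians).** *Let $d\ge1$, $N\ge2$, $r\in(0,1]$ and $\delta\in(0,1/2]$. For a sufficiently large universal $C$, put*
$$
\eta=C\sqrt{\frac{d\log(N/r)}N}\,\log^{5/2}\frac N\delta .
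$$
*Given $N$ independent observations from any $P\in\mathcal Q(r)$, the output of Algorithm 3 has both of the following properties with probability at least $1-\delta$.*

*(i) It lies within $r/N^2$ of an exact median of a population at total variation distance at most $\eta$ from $P$.*

*(ii) For all $\mu\in\mathcal P(K)$,*
$$
\mathcal M_P(\hat\mu)\le\mathcal M_P(\mu)+\eta\,W(\hat\mu,\mu)+r/N^2. \tag{4}
$$

To include measures observed as point clouds, let $\sigma_s=\sup_{\nu\in\mathcal P(K)}\mathbb EW(\hat\nu_s,\nu)$, where $\hat\nu_s$ is the empirical measure of $s$ independent draws from $\nu$. By Fournier and Guillin (2015), $\sigma_s\le C_d\,s^{-1/\max\{d,4\}}\sqrt{\log(1+s)}$.

**Corollary 6 (Risk, distance and contamination).** *In the setting of Theorem 5, each of the following holds with probability at least $1-\delta$.*

*(a) If $\eta\le1/4$, the excess risk of $\hat\mu$ is at most $11\eta r$.*

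*(b) Suppose that $\mathcal M_P(\mu)-\mathcal M_P^\star\ge\kappa\operatorname{dist}(\mu,\operatorname{Med}(P))^p$ for all $\mu$, where $\kappa>0$ and $p>1$. Then*
$$
\operatorname{dist}(\hat\mu,\operatorname{Med}(P))\le\max\{(2\eta/\kappa)^{1/(p-1)},\ r/N\}.
$$

*(c) Let $r=1$, and let the observations come from a population $P'$ within total variation $\omega$ of $P$. Then (4) and (b) hold for $P$ with $\eta+2\omega$ in place of $\eta$.*

*(d) In the setting of (c), suppose that each measure is replaced by the empirical measure of $s$ independent draws from it. A nearest measure to $\hat\mu$ with $m$ equally weighted particles has excess risk under $P$ at most $\eta+N^{-2}+2\omega+2\sigma_s+\sigma_m$.*

The estimator does not use $\kappa$, $p$ or $\omega$. Some condition is needed in (b), since the two-point example in Appendix A.8 gives statistically close populations with distant medians. The next result verifies quadratic growth in a deformation model.

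**Proposition 7 (A model with quadratic growth).** *Let $P$ be the law of $\nu=(\nabla u)_\#\mu^\star\in\mathcal P(K)$, where $\mu^\star\in\mathcal P(K)$ and $u\in C^2(\mathbb R^d)$ is random with $\frac34\mathrm{Id}\preceq\nabla^2u\preceq\frac54\mathrm{Id}$. Put $V(x)=\nabla u(x)-x$ and $a=\|V\|_{L^2(\mu^\star)}$. Assume that $a\ge a_0>0$, that $\mathbb E[V/a]=0$, and that*
$$
\mathbb P(|\langle V/a,v\rangle|>1/2)\le a_0/8\quad\text{for every unit }v\in L^2(\mu^\star;\mathbb R^d).
$$
*Then $\mathcal M_P(\mu)-\mathcal M_P(\mu^\star)\ge W^2(\mu,\mu^\star)/24$ for all $\mu\in\mathcal P(K)$.*

### 5.4 Minimax optimality

Let $\mathfrak R(N,r)$ be the infimum of the numbers $t$ for which some estimator has excess risk at most $t$ with probability at least $3/4$, under every $P\in\mathcal Q(r)$.

**Theorem 8 (Lower bounds).** *Let $K$ be a ball of diameter one, $N\ge2$ and $r\in(0,1]$. For every $d\ge1$, we have $\mathfrak R(N,r)\ge cr/\sqrt N$. If $d\ge3$ and $r\le(2N)^{-C}$, then*
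$$
\mathfrak R(N,r)\ge cr\min\Big\{1,\sqrt{\log(1/r)/N}\Big\}.
$$

By (1), returning the first observation gives $\mathfrak R(N,r)\le4r$. Together with Corollary 6(a), this yields $\mathfrak R(N,r)\le Cr\min\{1,\eta\}$ with $\delta=1/4$. When $r>(2N)^{-C}$, we have $\log(e/r)=O(\log N)$. Hence, for fixed $d\ge3$ and all $r\in(0,1]$, the minimax risk is
$$
r\min\Big\{1,\sqrt{\log(e/r)/N}\Big\}
$$
up to constants and powers of $\log N$. In particular, the dependence of $\eta$ on $r$ cannot be removed in these dimensions.

## 6 Discussion

On compact domains, the ambient dimension does not affect the exponent at which sampled inputs determine a near-optimal Wasserstein median. This holds despite nonconvexity, nonuniqueness and singular inputs. Theorem 5(i) also gives the sampling error a robust-statistics interpretation: up to the resolution $r/N^2$, it is at most the bias that a perturbation of size $\eta$ in total variation can cause.

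The result is statistical. Algorithm 1 may perform $\exp(O(\sqrt{nL}))$ runs, and the nets have up to $(N/r)^{O(d)}$ points. We make no claim about the ordinary sample median or the output of the direct particle solver. We have not determined the optimal powers of $\log N$, the optimal dependence on $d$, or whether $\log(1/r)$ is needed in the plane.

## Appendix A Proofs of theoretical results

### A.1 Proof of Proposition 1

The function $\ell^2=\max\{4W^2(\mu_\theta,\nu)/\rho^2,1\}$ is convex because $\theta\mapsto\mu_\theta$ is affine. Since $W(\mu_\theta,\alpha)\le3\rho$, two losses differ by at most $12$. The function $H$ is nonnegative, continuous and concave.

*Range.* Let $(X,Z)$ have law $\alpha(x)\theta(z|x)$, and put $q_i=\mathbb P(Z\notin S_{i-1}(X))$. Summing a geometric series gives
$$
\sum_{i=0}^I4^iq_i\le1+\tfrac{16}3\rho^{-2}\,\mathbb E\|Z-X\|^2\le49 .
$$
A law with mass $1-q$ on one cell and mass $q$ on at most $|S|$ others has entropy at most $q\log(e|S|/q)$. This bound is concave in $q$, so the averaged entropy at level $i$ is at most
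$$
q_i\log(e|S|/q_i)\le q_i\log(e|S|/\rho^2)+\rho^2 .
$$
Since $2^I\rho\le2$, we obtain $H\le49\log(e|S|/\rho^2)+6$.

*Convexity gap.* For $u,v\ge0$,
$$
u\log u+v\log v-(u+v)\log\frac{u+v}2\ge\frac{(u-v)^2}{2(u+v)},
$$
with $0/0=0$. The right side of (3) is therefore at least $C_0\chi^2/2$, where
$$
\chi^2=\sum_x\alpha(x)\sum_i4^i\sum_{E\in\mathcal C_i(x)}\frac{(\theta(E|x)-\theta'(E|x))^2}{\theta(E|x)+\theta'(E|x)} .
$$
It remains to prove $|\ell(\theta,\nu)-\ell(\theta',\nu)|\le C\chi$.

*Potentials.* Let $\theta_t=(1-t)\theta+t\theta'$ and $f(t)=W^2(\mu_{\theta_t},\nu)$. This function is continuous and convex. Fix $t\in(0,1)$ at which it is differentiable. Let $(Z,Y)$ be an optimal coupling of $\mu_{\theta_t}$ and $\nu$, and let $\phi$ be an optimal potential. By duality,
$$
f'(t)=\int\phi\,d(\mu_{\theta'}-\mu_\theta).
$$
Put $a(z)^2=\mathbb E[\|z-Y\|^2\mid Z=z]$. For atoms $z,z'$ of $\mu_{\theta_t}$, complementary slackness gives
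$$
\phi(z')-\phi(z)\le\mathbb E[\|z'-Y\|^2-\|z-Y\|^2\mid Z=z]\le\|z-z'\|\big(\|z-z'\|+2a(z)\big).
$$
Fix $x$, and restrict all sets and functions to the support of $\theta_t(\cdot|x)$. Let $A_x(z)$ be the least integer power of two that is at least $2a(z)+\|z-x\|+\rho$. Then
$$
|\phi(z)-\phi(z')|\le\|z-z'\|\big(A_x(z)+A_x(z')\big). \tag{5}
$$

*Decomposition across scales.* Whenever $S_i(x)$ is nonempty, let $z_i$ minimize $A_x$ on it, keeping $z_i=z_{i-1}$ if possible. Let $\phi_i$ equal $\phi(z_i)$ on $S_i(x)$ and $\phi$ elsewhere. Then $\phi_{-1}=\phi$ and $\phi_I$ is constant. The difference $h_{x,i}=\phi_{i-1}-\phi_i$ is constant on each cell of $\mathcal C_i(x)$.

Given $z$, let $i_0$ be the first index with $z\in S_{i_0}(x)$. Then $h_{x,i}(z)=0$ for $i<i_0$, and (5) gives
$$
|h_{x,i_0}(z)|\le4\cdot2^{i_0}\rho A_x(z),\qquad
|h_{x,i}(z)|\le4\cdot2^i\rho A_x(z_{i-1})\mathbf 1_{\{z_i\ne z_{i-1}\}}\quad(i>i_0).
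$$
Every change of minimizer at least halves $A_x$, and $A_x(z_{i_0})\le A_x(z)$. Consequently,
$$
\sum_i4^{-i}h_{x,i}(z)^2\le16(1+\tfrac43)\rho^2A_x(z)^2 .
$$
The definition of $A_x$ and the constraint defining $\Theta$ also give
$$
\sum_{x,z}\alpha(x)\theta_t(z|x)A_x(z)^2\le C(f(t)+\rho^2).
$$

The signed measure $(\theta'-\theta)(\cdot|x)$ has total mass zero and is carried by the support of $\theta_t(\cdot|x)$. Hence
$$
f'(t)=\sum_x\alpha(x)\sum_i\sum_{E\in\mathcal C_i(x)}h_{x,i}(E)\,(\theta'-\theta)(E|x).
$$
Cauchy–Schwarz and $\theta_t\ge\min\{t,1-t\}(\theta+\theta')$ now yield
$$
|f'(t)|\le\frac{C\rho\sqrt{f(t)+\rho^2}\;\chi}{\sqrt{\min\{t,1-t\}}}.
$$
The function $t\mapsto\max\{2\sqrt{f(t)}/\rho,1\}$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Its derivative vanishes almost everywhere on $\{f\le\rho^2/4\}$. Almost everywhere else, it equals $f'/(\rho\sqrt f)$ and has absolute value at most $C\chi/\sqrt{\min\{t,1-t\}}$. Integration completes the proof. ∎

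### A.2 Proof of Lemma 2

Write $\tau=2^{-j}$, $a_t=\ell(\theta^{(t)},\nu_t)$, $a_t^\star=\ell(\theta^\star,\nu_t)$ and $e_t=a_t-a_t^\star$.

*A bound for every bit sequence.* Let $F_t$ be the objective in (2), and fix $\theta\in\Theta$. Put $\Delta=|a_t-\ell(\theta,\nu_t)|$. Minimality of $\theta^{(t)}$, convexity of the squared losses and (3) give
$$
F_t(\theta)-F_t(\theta^{(t)})\ge F_t(\theta)+F_t(\theta^{(t)})-2F_t\big(\tfrac{\theta+\theta^{(t)}}2\big)\ge\Delta^2 .
$$
Also, $\ell(\theta,\nu_t)^2/a_t\ge a_t-2\Delta$. Since $\Delta^2-2\tau\Delta\ge-\tau^2$,
$$
\min F_{t+1}\ge\min F_t+\tau b_ta_t-\tau^2 .
$$
Summing and comparing with $F_{T+1}(\theta^\star)$ yields
$$
\sum_{t=1}^Tb_t\,\frac{a_t+a_t^\star}{a_t}\,e_t\le\frac L\tau+\tau T=2^{j+1}L. \tag{6}
$$

*A change of measure.* Define a law $\tilde{\mathbb P}$ sequentially. Draw $\nu_t\sim Q$ independently of the past, and then set $b_t=1$ with probability
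$$
p_t=\frac{a_t}{a_t+a_t^\star}\Big(1+\frac{e_t}{156}\Big).
$$
The index $U$ remains uniform and independent. Since $a_t,a_t^\star\ge1$ and $|e_t|\le12$, the two factors are positive and at most $13/14$ and $14/13$. Thus $p_t\in(0,1]$. Moreover,
$$
|p_t-\tfrac12|\le|e_t|/4+|e_t|/156\le|e_t|.
$$

Under $\tilde{\mathbb P}$, the observation $\nu_t$ is independent of $\theta^{(t)}$. The $t$th term of (6) therefore has expectation
$$
\tilde{\mathbb E}[e_t+e_t^2/156]=\tilde{\mathbb E}[\mathcal E(\theta^{(t)})+\mathcal V(\theta^{(t)})/156].
$$
Global optimality of $\theta^\star$ gives $\mathcal E\ge0$. Hence
$$
\sum_t\tilde{\mathbb E}\,(\mathcal E+\mathcal V)(\theta^{(t)})\le312\cdot2^jL,
\qquad
\tilde{\mathbb E}\,(\mathcal E+\mathcal V)(\theta^{(U)})\le312\cdot2^{-j}.
$$

The observations have law $Q^{\otimes T}$ under both schemes. Given them, let $\tilde{\mathbb P}_\nu$ and $\mathbb P_\nu$ be the biased and fair laws of $(b,U)$. The divergence of a Bernoulli$(p)$ law from a fair one is at most $4(p-1/2)^2$. By the chain rule,
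$$
\mathbb E\,\mathrm{KL}(\tilde{\mathbb P}_\nu\|\mathbb P_\nu)\le4\sum_t\tilde{\mathbb E}e_t^2\le1248\cdot2^jL .
$$
By Markov's inequality, with probability at least $1/2$ over the observations, both this divergence and the biased conditional mean of $(\mathcal E+\mathcal V)(\theta^{(U)})$ are at most four times the displayed bounds. For such observations and large $C_1$, the event $G$ that the output is $j$-good has $\tilde{\mathbb P}_\nu(G)\ge1/2$. Data processing gives
$$
\mathrm{KL}(\tilde{\mathbb P}_\nu\|\mathbb P_\nu)\ge\tilde{\mathbb P}_\nu(G)\log\frac1{\mathbb P_\nu(G)}-\log2 .
$$
The claim follows after increasing $C_1$. ∎

### A.3 Proof of Proposition 3

If $J<1$, then $n<8kL$ and the bound follows from $\mathcal E\le12$. Assume $J\ge1$.

By Lemma 2, each block contributes a $j$-good kernel with probability at least $(1-e^{-1})/2\ge1/4$, independently across blocks. Thus, except with probability $J(3/4)^k\le\delta/2$, every $\mathcal L_j$ contains a $j$-good kernel $\theta_j^\circ$. This includes $j=0$, because $C_1\ge12+12^2$. Condition on such lists.

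For $|x|\le1/2$, we have $e^{-x-x^2}\le1-x$ and $e^{x+x^2}\le1+x+4x^2$. Apply these with $x=\kappa_jX$, where $X$ is the loss difference for a pair in $\mathcal L_j\times\mathcal L_{j-1}$. This is allowed because $|X|\le12$ and $\kappa_j\le1/24$. At least $n/2$ observations remain. The exponential Markov inequality and a union bound show that, except with probability $\delta/2$, all levels and all pairs satisfy
$$
\mathbb EX-s_j\le\hat{\mathbb E}[X+\kappa_jX^2]\le\mathbb EX+4\kappa_j\mathbb EX^2+s_j,
$$
where
$$
s_j=\frac{2\log(4J|\mathcal L_j||\mathcal L_{j-1}|/\delta)}{\kappa_jn}\le C\,\frac{2^jL+k}{2^j\sqrt{Ln}} .
$$
Along the good chain,
$$
\mathbb EX_j^2\le2\mathcal V(\theta_j^\circ)+2\mathcal V(\theta_{j-1}^\circ)\le6C_12^{-j}.
$$
Use the lower inequality for the selected chain and the upper one for the good chain. Both start at the identity kernel, so the means telescope to give
$$
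\mathcal E(\hat\theta)\le C_12^{-J}+\sum_{j=1}^J\big(24C_1\kappa_j2^{-j}+2s_j\big)\le C(\sqrt k+J+k)\sqrt{L/n}.
$$
Finally, $J\le k\le C\log(n/\delta)$. ∎

### A.4 Proof of Proposition 4

Fix a median $\mu^\star\in B(\bar\mu,R)$. Let $\zeta$ be closest to $\mu^\star$ among $\bar\mu$ and the first sample, and put $r_0=W(\zeta,\mu^\star)\le R$. Then $\zeta\in B(\bar\mu,2R)$, so the algorithm considers it.

Set $q=\log(3/\delta)/\lfloor n/3\rfloor$. Except with probability $\delta/3$,
$$
Q\{\nu:W(\mu^\star,\nu)<r_0\}\le q. \tag{7}
$$
This is trivial if $q\ge1$. Otherwise, the probability that no distance in the first sample is at most the lower $q$-quantile of $W(\mu^\star,\nu)$ is bounded by $(1-q)^{\lfloor n/3\rfloor}\le\delta/3$.

Let $\rho$ be the least available scale with $\rho\ge r_0$. Then $\rho/2\le\max\{r_0,R/n\}$. Round both coordinates of an optimal coupling of $\zeta$ and $\mu^\star$ to $S$. The result has root mean square displacement at most $r_0+2\rho/n\le3\rho$. It therefore defines $\theta^\circ\in\Theta$ with $W(\mu_{\theta^\circ},\mu^\star)\le R/n$. By (7),
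$$
\frac\rho2\,\mathbb E_Q\ell(\theta^\circ,\nu)\le\mathcal M_Q^\star+\frac Rn+\mathbb E_Q\Big(\frac\rho2-W(\mu^\star,\nu)\Big)_+\le\mathcal M_Q^\star+\frac{2R}n+qR .
$$
Every kernel satisfies $\mathcal M_Q(\mu_\theta)\le\frac\rho2\mathbb E_Q\ell(\theta,\nu)$. Also, $\rho\ge R/n$ gives $L\le Cd\log(n/R)$. Apply Proposition 3 conditionally on the first sample. Except with a further probability $\delta/3$, the candidate for $(\zeta,\rho)$ has excess risk of the claimed order.

There are at most $n^2$ candidates, and all lie in $B(\bar\mu,6R)$. Apply Hoeffding's inequality to $W(\mu,\nu)-W(\bar\mu,\nu)\in[-6R,6R]$ on the third sample. Except with probability $\delta/3$, the final selection loses at most $CR\sqrt{\log(n/\delta)/n}$. ∎

### A.5 Proof of Theorem 5

If $\eta\ge1$, part (i) holds with the population concentrated at $\hat\mu$, and (ii) follows from the Lipschitz property.

Assume $\eta<1$. For a large enough constant in $\eta$, this implies $n\ge12$ and $e^{-n/8}\le\delta'$. We have $r/(16N^2)\le R_k\le r/N^2$ and $k\le C\log N$. Hence
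$$
\gamma\le C\sqrt{d\log(N/r)/N}\,\log^{3/2}(N/\delta),
$$
and the constant in $\eta$ can be chosen so that $\epsilon_k=4k\gamma\le\eta$.

Let $Q_j=(P+\epsilon_j\delta_{\mu_j})/(1+\epsilon_j)$, so that
$$
(1+\epsilon_j)\mathcal M_{Q_j}(\mu)=\mathcal M_P(\mu)+\epsilon_jW(\mu,\mu_j).
$$
We show by induction that, except with probability $(j+1)\delta'$,
$$
\operatorname{Med}(Q_j)\subset B(\mu_j,R_j). \tag{8}
$$

By Hoeffding's inequality, more than half of the first block lies in $B(\mu_c,r)$, except with probability $e^{-n/8}$. An admissible $\mu_0$ then exists. Any admissible choice is within $3r$ of $\mu_c$, because two strict majorities intersect. Now (1) gives (8) for $j=0$.

Assume (8) at step $j$. Conditionally on the past, the modified block is an independent sample from $Q_j$. By Proposition 4, except with probability $\delta'$, every $\mu$ satisfies
$$
\mathcal M_P(\mu_{j+1})+\epsilon_jW(\mu_{j+1},\mu_j)\le\mathcal M_P(\mu)+\epsilon_jW(\mu,\mu_j)+2\gamma R_j .
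$$
The triangle inequality turns this into
$$
\mathcal M_P(\mu_{j+1})\le\mathcal M_P(\mu)+\epsilon_jW(\mu,\mu_{j+1})+2\gamma R_j .
$$
If $\mu\in\operatorname{Med}(Q_{j+1})$, then also
$$
\mathcal M_P(\mu)+\epsilon_{j+1}W(\mu,\mu_{j+1})\le\mathcal M_P(\mu_{j+1}).
$$
Adding the last two inequalities gives $4\gamma W(\mu,\mu_{j+1})\le2\gamma R_j$. This proves (8) at step $j+1$.

The population $Q_k$ is within total variation $\epsilon_k\le\eta$ of $P$, which proves (i). For $\mu^\circ\in\operatorname{Med}(Q_k)$ and any $\mu$,
$$
\mathcal M_P(\hat\mu)\le\mathcal M_P(\mu^\circ)+R_k\le\mathcal M_P(\mu)+\epsilon_kW(\mu,\hat\mu)+R_k .
$$
This proves (ii). ∎

### A.6 Proof of Corollary 6

We use $\eta\ge1/N$ throughout.

(a) Put $D=W(\hat\mu,\mu_c)$. By (1) and (4), $(D-3r)/2\le D/4+r/4$, so $D\le7r$. Thus $\hat\mu$ is within $10r$ of every median. Apply (4) at a median.

(b) Let $D$ be the distance to the median set. Applying (4) at a nearest median gives $\kappa D^p\le\eta D+r/N^2$. If $D\ge r/N$, the right side is at most $2\eta D$.

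(c) The function $\nu\mapsto W(\hat\mu,\nu)-W(\mu,\nu)$ is bounded in absolute value by $W(\hat\mu,\mu)$. Its means under $P$ and $P'$ differ by at most $2\omega W(\hat\mu,\mu)$. Apply Theorem 5 to $P'$.

(d) By the triangle inequality, the median objective of the law of the observed empirical measures differs uniformly from $\mathcal M_{P'}$ by at most $\sigma_s$. Apply Theorem 5 to that law, and use the comparison in (c) together with $W\le1$. Some measure with $m$ equally weighted particles is within $\sigma_m$ of $\hat\mu$, and $\mathcal M_P$ is 1-Lipschitz. ∎

### A.7 Proof of Proposition 7

Let $(X,Z)$ be an optimal coupling of $\mu^\star$ and $\mu$, and put $D=W(\mu^\star,\mu)$. For each $u$, set
$$
w=W(\mu,\nu),\qquad t=\mathbb E_{X,Z}\langle V(X),Z-X\rangle/a .
$$
Since $u$ is convex, $a=W(\mu^\star,\nu)\le1$. The function $\mathbb E[Z-X\mid X]$ has norm at most $D$. The hypotheses therefore give $\mathbb Et=0$ and $\mathbb P(|t|>D/2)\le a_0/8$.

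We use a comparison from Le Gouic et al. (2023), whose derivation we recall. With $\phi=\|\cdot\|^2-2u$,
$$
\|z-\nabla u(x)\|^2=\phi(z)-\phi(x)+\|V(x)\|^2+2\{u(z)-u(x)-\langle\nabla u(x),z-x\rangle\}.
$$
The last term is at least $\frac34\|z-x\|^2$. Integrate against a coupling of $\mu^\star$ and $\mu$ that makes $(\nabla u(x),z)$ optimal for $(\nu,\mu)$. This gives
$$
w^2\ge\int\phi\,d(\mu-\mu^\star)+a^2+\tfrac34D^2 .
$$
Taylor expansion along $(X,Z)$ bounds the integral below by $-2at-D^2/4$. Thus
$$
w^2\ge a^2-2at+D^2/2 .
$$
If $|t|\le D/2$, then $w^2-(a-t)^2\ge D^2/4$ and $w+|a-t|\le3$, so $w-a+t\ge D^2/12$. In all cases $|w-a|\le D$, so $2a(w-a+t)\ge-D^2/2$. Therefore
$$
\mathbb E(w-a)=\mathbb E(w-a+t)\ge\frac78\cdot\frac{D^2}{12}-\frac{a_0}8\cdot\frac{D^2}{4a_0}=\frac{D^2}{24}.\qquad∎
$$

### A.8 Proof of Theorem 8

We use Pinsker's inequality, Fano's inequality and the Varshamov–Gilbert bound (Tsybakov, 2009).

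*The first bound.* Let $P_\pm$ give probabilities $(1\pm\epsilon)/2$ and $(1\mp\epsilon)/2$ to two Dirac measures at distance $r$, where $\epsilon=1/(10\sqrt N)$. Every $\mu$ satisfies $\mathcal M_{P_+}(\mu)+\mathcal M_{P_-}(\mu)\ge r$, so its two excess risks sum to at least $r\epsilon$. The divergence between the two sample laws is at most $4N\epsilon^2/(1-\epsilon^2)<0.05$. By Pinsker's inequality, every test errs with probability at least $1/3$ under one of them. Hence $\mathfrak R(N,r)\ge r\epsilon/2$.

*Construction for the second bound.* We work in $\mathbb R^3\subset\mathbb R^d$ and rescale at the end. Put
$$
k=\lfloor\tfrac15\log_2(1/r)\rfloor,\qquad \epsilon=\tfrac1{20}\min\{1,\sqrt{k/N}\}.
$$
The assumption on $r$ lets us take $k\ge32$. Let $n$ be the least multiple of $2k$ that is at least $2\cdot10^5/\epsilon$. Give each $j\in\{1,\dots,n\}$ a label $(i_j,s_j)\in\{1,\dots,k\}\times\{\pm1\}$, using all labels equally often. For $A\in\{\pm1\}^k$, put
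$$
g_{jA}=1-s_jA_{i_j}/100,
$$
and number these vectors by $h(A)\in\{1,\dots,2^k\}$.

*Rail* $j$ is the segment $\{(x,10j,0):0\le x\le10\cdot2^k\}$. *Comb* $A$ consists of the segment $\{(10h(A),y,10):0\le y\le10n\}$ and the teeth
$$
\{(10h(A),10j,z):g_{jA}\le z\le10\},\qquad j=1,\dots,n.
$$
Distinct rails are at least $10$ apart, as are distinct combs. Rail $j$ and comb $A$ are at distance $g_{jA}$. The total length is at most $30n2^k$.

Subdivide these sets with mesh at most $1/(30n^22^k)$, including all endpoints, junctions and rail points below teeth. This gives a set $Y$ of $m-1$ points, with $m\le C(n2^k)^3$. Let $\nu_j$ put mass $1/m$ on each point of $Y$ and an extra $1/m$ on one such point of rail $j$. Define $\mu_A$ in the same way using comb $A$.

Write $\mathsf D=\sqrt m\,W$. Take a path between the two extra particles that follows the comb, crosses the gap and follows the rail. Shifting one particle forward at each step of this path gives
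$$
\mathsf D(\mu_A,\nu_j)\le\sqrt{g_{jA}^2+1/n}\le g_{jA}+1/n. \tag{9}
$$

*A bound for squared distances.* Let $\lambda$ be a probability vector with $\max_j\lambda_j\le\beta\le1/100$. Put $\bar c_A=\sum_j\lambda_jg_{jA}^2$ and $c^\star=\min_A\bar c_A$. We claim that every $\mu\in\mathcal P_2(\mathbb R^d)$ satisfies
$$
\sum_j\lambda_j\mathsf D^2(\mu,\nu_j)\ge(1-\beta)^2c^\star. \tag{10}
$$
Define functions on $Y$ by
$$
u_j=(1-\beta)(g_{jA}^2-\bar c_A)\ \text{ on comb }A,\qquad
u_j=(1-\beta)c^\star(\lambda_l-\mathbf 1_{\{j=l\}})\ \text{ on rail }l .
$$
Then $\sum_j\lambda_ju_j=0$ and $|u_j|\le1.03$. Let $\phi_j(z)=\min_{y\in Y}\{\|z-y\|^2+u_j(y)\}$. Weak duality gives
$$
\sum_j\lambda_j\mathsf D^2(\mu,\nu_j)\ge m\int\sum_j\lambda_j\phi_j\,d\mu+(1-\beta)c^\star\sum_j\lambda_j(1-\lambda_j).
$$
It thus suffices to show that $\sum_j\lambda_j\phi_j(z)\ge0$ for every $z$.

This is immediate if $\operatorname{dist}(z,Y)\ge1.1$. Otherwise all minimizing points are within distance $2$ of $z$, so they belong to the union of one rail $l$ and one comb $A$. Choose a minimizer for each $j$. Let $\Lambda$ be the set of indices choosing the rail, and put $w=\sum_{j\in\Lambda}\lambda_j$.

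Let $\Delta_j$ be the value of $u_j$ on that rail minus its value on that comb. Then
$$
\sum_j\lambda_j\Delta_j=0,\qquad |\Delta_j|\le0.06\ \ (j\ne l),\qquad -(1-\beta)g_{lA}^2\le\Delta_l\le0 .
$$
The distances from $z$ to the two sets sum to at least $g_{lA}$. Hence
$$
\sum_j\lambda_j\phi_j(z)\ge w(1-w)g_{lA}^2+\sum_{j\in\Lambda}\lambda_j\Delta_j .
$$
There are three cases.

- If $w\ge1/2$, the last sum equals $-\sum_{j\notin\Lambda}\lambda_j\Delta_j\ge-0.06(1-w)$, while the first term is at least $0.49(1-w)$.
- If $w<1/2$ and $l\notin\Lambda$, the right side is at least $0.49w-0.06w$.
- If $w<1/2$ and $l\in\Lambda$, write $w=\lambda_l+w'$. Then $w(1-w)\ge(1-\beta)\lambda_l+0.49w'$, so the right side is at least $(0.49g_{lA}^2-0.06)w'$.

The right side is nonnegative in each case, which proves (10).

*Passing to unsquared distances.* Let $\pi$ be a probability vector with $\pi_j\le2/n$, and put $d_j=\mathsf D(\mu,\nu_j)$. We claim that
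$$
\sum_j\pi_jd_j\ge\min_A\sum_j\pi_jg_{jA}-110/n. \tag{11}
$$
Applying (10) to uniform weights on $100$ indices shows that fewer than $100$ of the $d_j$ are below $1/2$. Put $\tilde d_j=\max\{d_j,1/2\}$ and $F=\sum_j\pi_j\tilde d_j$. Then $F\le\sum_j\pi_jd_j+100/n$, so (11) is clear if $F>2$.

If $F\le2$, then $\sum_j\pi_j/\tilde d_j\ge1/2$. The normalized Weiszfeld weights $\lambda_j\propto\pi_j/\tilde d_j$ are thus at most $\beta=8/n$. By Cauchy–Schwarz and (10), some $A$ satisfies
$$
\Big(\sum_j\pi_jg_{jA}\Big)^2\le F\sum_j\frac{\pi_jg_{jA}^2}{\tilde d_j}\le\frac{F^2}{(1-\beta)^2}.
$$
Since $g_{jA}\le1.01$, this proves (11).

*Testing.* For $a\in\{\pm1\}^k$, let $P_a$ give $\nu_j$ probability $(1+\epsilon s_ja_{i_j})/n$. Then
$$
\sum_jP_a(\nu_j)g_{jA}=1-\frac{\epsilon\langle a,A\rangle}{100k}.
$$
Choose a set $\mathcal A$ of at least $2^{k/8}$ sign vectors with pairwise Hamming distances at least $k/8$. For distinct $a,a'\in\mathcal A$, apply (11) to $(P_a+P_{a'})/2$ and (9) to each population. In units of $\mathsf D$, the two excess risks of any $\mu$ sum to at least
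$$
2\Big(1-\frac{7\epsilon}{800}-\frac{110}n\Big)-2\Big(1-\frac\epsilon{100}+\frac1n\Big)\ge\frac\epsilon{800}.
$$
Thus any estimate has excess risk below $\epsilon/1600$ for at most one $a\in\mathcal A$. Since $\mathrm{KL}(P_a\|P_{a'})\le8\epsilon^2$, Fano's inequality shows that every test has maximal error probability at least
$$
1-\frac{8N\epsilon^2+\log2}{(k/8)\log2}\ge\frac12 .
$$

*Rescaling.* Dilate space by the factor $r\sqrt m/2$, so that one unit of $\mathsf D$ becomes Wasserstein distance $r/2$. By (9), every $P_a$ is then concentrated in a ball of radius $r$. The dilated set $Y$ has diameter at most
$$
Cr(n2^k)^{5/2}\le Cr^{1/2}(k+\sqrt N)^{5/2}.
$$
This is at most $1/2$ when $r\le(2N)^{-C}$ with a large enough exponent, so a translate of $Y$ lies in $K$. Therefore $\mathfrak R(N,r)\ge r\epsilon/3200$. ∎
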